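# What Shift Equivariance Costs Metric Learning: A Local-to-Global Theorem for Gram-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A CNN that is equivariant to shifts by multiples of $P$ cannot separate same-looking objects at such offsets. We ask whether equivariance and locality cost metric learning anything else. We consider $d$-dimensional images over a finite alphabet, bounded embeddings, and losses that are convex and uniformly continuous in the Gram matrix of an output tile of side $w$. Examples are the pull and push terms of the discriminative loss.

We prove that $k$-channel networks, fitted separately to each image window of radius $L$, can be glued into one network with $(d+1)k$ channels. On every tile of every image, its excess loss over the worst of the windows containing that tile vanishes with $w/L$. The factor $d+1$ is optimal for all $d$ and $k$. The receptive radius grows by an additive term that is polynomial in $L$ and iterated-logarithmic in the number of window patterns.

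On closed, shift invariant image classes with upper semicontinuous loss, it follows that same-looking pixels are the only obstacle. CNNs approach the worst-case loss of an oracle that sees the whole image and only has to respect that image's own periods in $P\mathbf Z^d$. It also follows that U-Nets with enough pooling levels approach the loss of any network with coordinate inputs, using $d+1$ times as many channels. All results concern capacity with unrestricted hidden layers, and say nothing about training.

## 1. Introduction

Metric learning segments instances by embedding pixels so that those of one object are close and those of different objects are far apart [1, 2]. Novotny et al. [3] observed that shift equivariant networks cannot do this for replicas of an object. Supplying coordinates or positional encodings is a common way to remove equivariance [3–6]. Rumberger et al. [7] refined the objection. A U-Net [8] with $l$ pooling layers and pooling factor $f$ is only guaranteed to be equivariant to multiples of $f^l$. It can therefore distinguish up to $f^{dl}$ same-looking objects, though none whose offset is a multiple of $f^l$. They found empirically that slight noise removes the problem, and asked whether coordinate inputs are obsolete for U-Nets with learnt upsampling.

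These results identify one obstacle, on exactly periodic images. They leave open whether there are others. One set of weights has to serve all images, including those that are periodic in some regions or directions only, and those whose objects exceed the receptive field. A successful fit to each individual image does not obviously imply that such weights exist.

We show that, for losses convex in the Gram matrix, it even suffices to fit each individual *window* (Theorem 1). We determine the exact price in channels, a factor $d+1$ (Proposition 1). This yields a converse to the same-looking obstacle (Theorem 2), a criterion for when instances of arbitrary shape can be separated on tiles (Corollary 1), and an answer to the question about coordinates (Corollary 2). It also gives a guarantee for noise (Corollary 3), which is an established means of breaking symmetry [9].

The closest mathematical work is in dynamics. Krieger [10] introduced the marker technique. Meyerovitch [11] and Poirier and Salo [12] study subshifts for which periods are the only obstacle to receiving an equivariant map, and Theorem 2 is in that spirit. Conley et al. [13] construct equivariant covers with $d+1$ colours for *free* $\mathbf Z^d$-actions on zero-dimensional spaces. Hirshberg and Wu [14] construct covers of bounded multiplicity for non-free actions. Our main technical step, Lemma 2, attains $d+1$ colours on all images, periodic or not, with an explicit radius. Its proof borrows the union argument of asymptotic dimension theory [13, 15] and Linial's colour reduction [16]. Blending Hilbert space embeddings by square roots of a partition of unity is also a known device [17].

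## 2. Analysis of Local-to-Global Properties

We first define networks and losses, and then state a selection lemma from which the gluing theorem follows.

We write $|\cdot|$ for the maximum norm on positions, $\|\cdot\|$ for the Euclidean norm, and $B_r=\{u\in\mathbf Z^d:|u|\le r\}$. The letter $C$ denotes constants that depend only on $d$, and $\log^*$ is the iterated logarithm. An *image* is a map $I:\mathbf Z^d\to A$, where $A$ is a finite set of at least two pixel values. A *period* of $I$ is a shift that leaves $I$ unchanged. A *tile* is a translate of $\{0,\dots,w-1\}^d$. A *window* is a set $c+B_L$.

**Definition 1 (Networks).** Fix $P\ge1$. The *$r$-patch* of a pixel $x$ is
$$p_r(x)=\big(x \bmod P,\ (I(x+u))_{u\in B_r}\big).$$
A *$(P,r)$-network with $k$ channels* is a map $\psi$ from $r$-patches to the unit ball of $\mathbf R^k$. We call $P$ its period and $r$ its radius, and abbreviate $\psi(p_r(x))$ to $\psi(x)$. A *coordinate-aware* network is defined in the same way, with $x$ in place of $x\bmod P$.

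**Lemma 1 (Realization by U-Nets).** *A U-Net with $l$ levels, pooling factor $f$, valid convolutions and outputs in the unit ball is an $(f^l,r)$-network for some $r$. Conversely, every $(f^l,r)$-network is computed by such a U-Net with ReLUs and learnt upsampling, if its full-resolution blocks have enough layers and channels.*

**Proof 1.** The first claim is the periodic equivariance proved in [7, Lemma 1]. For the second, reserve one channel for the construction of [7, Corollary 5], which outputs an identifier of $x\bmod f^l$ regardless of the input. Let the first block copy the pixel values on $x+B_r$, offset to be positive, into separate channels. The skip connection delivers them to the last block. There, a hidden $1\times1$ layer and a linear output layer can interpolate any function on the finite set of patches. ∎

**Definition 2 (Gram-convex Losses and Tasks).** The Gram matrix of an embedding $\varphi$ on a tile $T$ is $G_T(\varphi)=(\langle\varphi(x),\varphi(y)\rangle)_{x,y\in T}$. Fix a nondecreasing function $\omega$ with $\omega(\eta)\to0$ as $\eta\to0$. A *loss* is a convex real function $E$ on the positive semidefinite matrices with diagonal at most 1, such that
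$$|E(G)-E(G')|\le\omega\big(\max_{x,y}|G(x,y)-G'(x,y)|\big).$$
An *annotated image* is an image together with a loss for each tile. A *task* is a nonempty set of annotated images that is closed under shifting image and losses together.

The squared distance between two pixel embeddings, between a pixel and an instance mean, or between two means is a linear function $q$ of $G$. Both $(\sqrt q-\delta)_+^2$ and $(\delta-\sqrt q)_+^2$ are convex in $q$. Hence the Euclidean pull and push terms of [1] are covered. The length penalty of [1] is replaced here by the norm bound. Softmax losses on inner products are covered as well.

To glue networks, nearby pixels must agree on which of them to use. A *rule of radius $r$* computes an output at each pixel $y$ by one fixed function of the symbols on $y+B_r$.

**Lemma 2 (Selection).** *Let $s\ge1$ be an integer and $Q$ an alphabet of size $N\ge2$. There is a rule of radius at most $C(s\log^*N+s^{2d+1})$ that, for every $J:\mathbf Z^d\to Q$, assigns to each pixel $y$ a colour $\gamma(y)\in\{0,\dots,d\}$ and a symbol $\sigma(y)\in Q$ such that:*

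*(S1) $\sigma(y)=J(c)$ for some $c$ with $|c-y|\le Cs$.*

*(S2) If $|y-y'|\le s$ and $\gamma(y)=\gamma(y')$, then $\sigma(y)=\sigma(y')$.*

**Proof 2.** See Suppl. Sec. 1. ∎

A *window family* assigns a $(P,\rho)$-network $\psi_\pi$ with $k$ channels to each $(\rho+L)$-patch $\pi$. There are $N=P^d|A|^{(2\rho+2L+1)^d}$ such patches. In a given image, we write $\psi^c=\psi_{p_{\rho+L}(c)}$ for the network of the window $c+B_L$. The family *fits a task with loss $\lambda$* if, in every annotated image, each $\psi^c$ has loss at most $\lambda$ on all tiles inside its own window. Different members of the family need not be related in any way.

**Theorem 1 (Gluing).** *Let $L\ge Cw$. For every window family there is a $(P,R)$-network $\Phi$ with $(d+1)k$ channels and*
$$R\le\rho+C\,(L\log^*N+L^{2d+1})$$
*such that, for every image, every tile $T$ and every loss $E$,*
$$E(G_T(\Phi))\ \le\ \max_{c:\ T\subseteq c+B_L}E(G_T(\psi^c))+\omega(Cw/L).\tag{1}$$
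*Inequality (1) can also be achieved with $Nk$ channels and $R=\rho+2L$.*

**Proof 3.** Part I bounds the error of blending window networks. Parts II and III construct the blending weights for the two claims. Throughout, $J(c)=p_{\rho+L}(c)$.

**Part I.** Suppose that each pixel $y$ has a unit vector $\alpha(y)$ with nonnegative entries, and a patch $\sigma_i(y)$ whenever $\alpha_i(y)>0$. Assume that on every tile $T$:

- (B1) $\|\alpha(y)-\alpha(y')\|\le\eta$ for all $y,y'\in T$.
- (B2) If $\alpha_i$ is not identically zero on $T$, there is a centre $c_i$ with $T\subseteq c_i+B_L$ such that $\sigma_i(y)=J(c_i)$ at all $y\in T$ with $\alpha_i(y)>0$.

Define $\Phi$ by concatenation,
$$\Phi(y)=\bigoplus_i\alpha_i(y)\,\psi_{\sigma_i(y)}(y),$$
with a zero block where $\alpha_i(y)=0$. Then $\|\Phi(y)\|\le1$. Put $G_i=G_T(\psi^{c_i})$. By (B2),
$$G_T(\Phi)(x,y)=\sum_i\alpha_i(x)\alpha_i(y)\,G_i(x,y).$$
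Fix $y_0\in T$. By Cauchy–Schwarz and (B1),
$$\sum_i|\alpha_i(x)\alpha_i(y)-\alpha_i(y_0)^2|\le\|\alpha(x)-\alpha(y_0)\|+\|\alpha(y)-\alpha(y_0)\|\le2\eta .$$
Since $|G_i(x,y)|\le1$, the matrix $G_T(\Phi)$ is entrywise within $2\eta$ of the convex combination $\sum_i\alpha_i(y_0)^2G_i$. Its loss is thus at most $\max_iE(G_i)+\omega(2\eta)$.

**Part II.** Let $C_1$ be the constant in (S1), and put $h=\lfloor L/(3C_1+2)\rfloor\ge w$. Apply Lemma 2 to $J$ with $s=3h$. For $i=0,\dots,d$ set
$$a_i(y)=\big(1-\operatorname{dist}(y,\gamma^{-1}(i))/h\big)_+,\qquad \alpha=a/\|a\|.$$
Some entry of $a(y)$ equals 1, and normalization is 1-Lipschitz outside the open unit ball. So (B1) holds with $\eta=\sqrt{d+1}\,w/h$.

If $a_i(y)>0$, let $\sigma_i(y)=\sigma(y')$ for a pixel $y'$ of colour $i$ within $h$ of $y$. As $y$ ranges over $T$, all such $y'$ are within $2h+w\le s$ of each other. By (S2) they carry the same symbol. By (S1) this symbol is $J(c_i)$ for some $c_i$ within $3C_1h+h+w\le L$ of every pixel of $T$. This proves (B2). The radius of $\Phi$ is at most $\rho+L+h$ plus the radius in Lemma 2.

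**Part III.** Now let $h=\lfloor L/2\rfloor\ge w$. Let $\beta(u)$ be proportional to $(h-|u|)_+$, with $\sum_u\beta(u)^2=1$. Index the blocks by patches, and set
$$\sigma_\pi(y)=\pi,\qquad\alpha_\pi(y)=\Big(\sum_{c:\,J(c)=\pi}\beta(y-c)^2\Big)^{1/2}.$$
Property (B2) holds because $h+w\le L$. The triangle inequality in each block gives
$$\|\alpha(y)-\alpha(y')\|\le\|\beta(y-\cdot)-\beta(y'-\cdot)\|.$$
Before normalization, $\beta$ has squared norm at least $h^{d+2}/4$. For $y,y'\in T$, its two translates differ by at most $w$, on at most $2(2h)^d$ pixels. Hence (B1) holds with $\eta=Cw/L$. The radius is at most $\rho+L+h$. ∎

### 2.1. Optimality

The factor $d+1$ cannot be lowered. With a bounded number of channels, the term $\log^*N$ cannot be dropped either.

**Proposition 1.** *(a) For all $d,k,f\ge1$ there are $w$, $\omega$ and $\kappa>0$ such that, for every $L$, some task has the following properties.*

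- *A coordinate-aware network with $k$ channels has loss 0 on all tiles.*
- *A window family with $k$ channels and $\rho=0$ fits the task with loss 0, for any period.*
- *Every network of period $f^l$ with fewer than $(d+1)k$ channels has loss at least $\kappa$ on some tile, for any $l\ge0$ and any radius.*

*(b) Let $d=P=k=1$, $w=2$, $\rho=0$ and $\omega(\eta)=\eta$, and fix $L$ and $K$. There are tasks with $N\to\infty$ that window families fit with loss 0, while every network with $K$ channels and loss at most $1/2$ on all tiles has radius $\Omega(\log^*N)$.*

**Proof 4.** See Suppl. Sec. 2. ∎

### 2.2. Tile-and-stitch mode

By Lemma 1, for $P=f^l$ the glued network is a U-Net with valid convolutions. Stitching its outputs in blocks whose side is a multiple of $P$ reproduces whole-image inference [7, Corollary 4]. Inequality (1) therefore also holds for tiles that straddle stitching boundaries.

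## 3. Analysis of the Impact on Instance Segmentation

### 3.1. Same-looking Pixels Are the Only Obstacle

Call pixels $x,y$ *twins* in $I$ if $x-y$ lies in $P\mathbf Z^d$ and is a period of $I$. Call an embedding *admissible* if it gives twins equal values. Every network of period $P$ is admissible on every image.

A task is *closed* if its images form a closed set $X$ in the product topology, each image has one annotation $(E_{I,T})_T$, and $E_{I,T}(G)$ is upper semicontinuous in $I$ for fixed $T$ and $G$. The last condition holds, for example, if the loss depends only on the pixels within a fixed distance of the tile.

**Theorem 2.** *Consider a closed task and a period $P$.*

*(a) Let $L\ge Cw$. Suppose that every window of every $I\in X$ has an admissible embedding into the unit ball of $\mathbf R^k$ with loss at most $\lambda$ on the tiles inside it. Then, for every $\varepsilon>0$, some network of period $P$ with $(d+1)k$ channels has loss at most $\lambda+\varepsilon+\omega(Cw/L)$ on all tiles of all $I\in X$.*

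*(b) We have*
$$\inf_{\Phi}\ \sup_{I\in X}\ \sup_T\ E_{I,T}(G_T(\Phi))\;=\;\sup_{I\in X}\ \inf_{\varphi}\ \sup_T\ E_{I,T}(G_T(\varphi)).\tag{2}$$
*Here $\Phi$ ranges over networks of period $P$ with any finite radius and number of channels. The map $\varphi$ ranges over all embeddings of $\mathbf Z^d$ into the unit ball of $\ell^2$ that are admissible for $I$.*

**Proof 5.** (a) By Theorem 1, it suffices to find a $\rho$ for which some window family fits the task with loss $\lambda+\varepsilon$. Suppose there is none. Then for each $\rho$ there is a *bad* $(\rho+L)$-patch $\pi_\rho$: no $(P,\rho)$-network with $k$ channels achieves this loss on all windows whose centre has that patch.

A bad patch occurs in $X$. After a shift in $P\mathbf Z^d$, it occurs in some $I_\rho\in X$ at a centre in $\{0,\dots,P-1\}^d$. Pass to a subsequence along which the centre is a fixed $c$ and $I_\rho\to I\in X$.

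Let $\varphi$ be the given embedding of $c+B_L$ for $I$. For some $\rho_0$, any two pixels of this window that are not twins have different $\rho_0$-patches. Hence $\varphi$ is the output of a $(P,\rho_0)$-network $\psi$.

As $\rho$ grows along the subsequence, all images with patch $\pi_\rho$ at $c$ agree with $I$ on arbitrarily large boxes. For large $\rho$, the network $\psi$ therefore outputs $\varphi$ on this window in all of them. By upper semicontinuity, its loss on the finitely many tiles of the window is then at most $\lambda+\varepsilon$. Every occurrence of $\pi_\rho$ can be moved to $c$ by a shift in $P\mathbf Z^d$. So $\pi_\rho$ is not bad, a contradiction.

(b) Networks are admissible, which gives "$\ge$". For "$\le$", take any $\lambda$ above the right-hand side. Each image then has an admissible embedding with loss at most $\lambda$. Its restriction to a window spans at most $(2L+1)^d$ dimensions. Apply (a), and let $\varepsilon\to0$ and $L\to\infty$. ∎

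### 3.2. Distinguishing Instances of Arbitrary Shape

Let a shift equivariant rule of finite radius declare which adjacent pixels are joined. *Instances* are the connected components, and may be unbounded. The *pieces* of a tile are the components obtained from joins inside the tile.

An embedding *separates instances with tolerance $\delta\in(0,1)$* if, on every tile, pixels of one piece have distance at most $\delta$ and pixels of different instances have distance at least 1. As in [2], different pieces of one instance are left unconstrained. Following [7], two distinct instances $S$ and $S+v$ are *same-looking at offset $v$* if $v$ is a period of the image.

**Corollary 1.** *Let $X$ be a nonempty, closed, shift invariant set of images.*

*(a) If an image in $X$ has same-looking instances at an offset $v\in P\mathbf Z^d$ with $|v|<w$, no network of period $P$ separates instances on $X$.*

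*(b) If no image in $X$ has same-looking instances at an offset $v\in P\mathbf Z^d$ with $|v|\le Cw/\delta^2$, some network of period $P$ with at most $C\log(2w/\delta)$ channels separates instances on all of $X$ with tolerance $\delta$.*

*In particular, separation is possible for every tile size if and only if no image in $X$ has same-looking instances at an offset in $P\mathbf Z^d$.*

**Proof 6.** (a) For $x\in S$, the twins $x$ and $x+v$ share a tile and lie in different instances.

(b) Let the loss be the maximum of 0, of $\|\varphi(x)-\varphi(y)\|^2$ over pairs in one piece, and of $\frac32-\|\varphi(x)-\varphi(y)\|^2$ over pairs in different instances. It is Gram-convex with $\omega(\eta)=4\eta$. Pieces are locally determined, and membership in a common instance is witnessed by a finite path. Images close enough to $I$ therefore have the same pairs of the first kind and no additional pairs of the second kind. So the task is closed.

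Choose $L=O(w/\delta^2)$ such that Theorem 2(a) applies with $\omega(Cw/L)\le\delta^2/4$. A window meets at most $(2L+1)^d$ instances. Assign them unit vectors with pairwise inner products at most $1/4$. Normalized random sign vectors of dimension $O(d\log L)$ achieve this, by Hoeffding's inequality. The resulting embedding has loss 0.

It is also admissible. The offset between twins in the window is a period in $P\mathbf Z^d$ of norm at most $2L$. It permutes the instances, and by hypothesis fixes each of them. Theorem 2(a) with $\varepsilon=\delta^2/4$ now gives loss at most $\delta^2/2$, which implies separation. ∎

### 3.3. Location awareness

**Corollary 2.** *Suppose a coordinate-aware network with $k$ channels has loss at most $\lambda$ on all tiles of a task. For every $P\ge Cw$, some network of period $P$ with $(d+1)k$ channels has loss at most $\lambda+\omega(Cw/P)$ on all tiles of the task. The factor $d+1$ is optimal, even as $P=f^l\to\infty$.*

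**Proof 7.** Let $F$ be the coordinate-aware network, $\rho$ its radius, and $L=\lfloor(P-1)/2\rfloor$. In a window with centre $c$, the residues of $x$ and $c$ modulo $P$ determine $u=x-c$. Let $\psi^c$ evaluate $F$ with coordinate $u$ on the pixel values around $x$. This is the output of $F$ on the annotated image shifted by $-c$, which belongs to the task. The family thus fits with loss $\lambda$, and Theorem 1 applies. Optimality is Proposition 1(a). ∎

For Gram-convex losses, this answers the question of [7] at the level of capacity. The advantage of coordinates in loss vanishes as pooling levels are added. Their advantage in embedding dimension persists, and its worst case is exactly a factor $d+1$.

## 4. Practical Impact

### 4.1. Noise

Noise can replace both coordinates and pooling.

**Corollary 3.** *Suppose a coordinate-aware network with $k$ channels and radius at most $\rho$ has loss at most $\lambda$ on all tiles of a task, and let $L\ge Cw$. There is a network of period 1 with $(d+1)k$ channels, and radius as in Theorem 1, that has the following property.*

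*Take any random annotated image of the task whose pixels, given an underlying scene, are independent and take each value with probability at most $q<1$. Then each fixed tile has loss at most $\lambda+\omega(Cw/L)$ with probability at least*
$$1-(4L+1)^{2d}\,q^{(2\rho+1)^d}.$$

**Proof 8.** If the $\rho$-patches in a window are pairwise distinct, each determines its offset from the centre. In that case define the window network as in Proof 7. Otherwise define it arbitrarily. Apply Theorem 1.

For $x\in T$, all windows containing $T$ lie in $x+B_{2L}$. So the loss bound holds unless two pixels $y$ and $y+v$ of this box have equal $\rho$-patches. Reveal the pixel values in order of increasing $\langle\cdot,v\rangle$. Each of the $(2\rho+1)^d$ equations $I(z+v)=I(z)$ then has conditional probability at most $q$. A union bound over pairs completes the proof. ∎

The underlying scene may be exactly periodic, as in the noise experiment of [7].

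### 4.2. Number of Channels

**Corollary 4.** *For a closed task, let $\lambda^*$ be the value in (2). For all $\eta\in(0,\frac12)$ and $\varepsilon>0$, some network of period $P$ with at most $C\eta^{-2}\log(w/\eta)$ channels has loss at most $\lambda^*+\varepsilon+2\omega(\eta)$ on all tiles of the task.*

**Proof 9.** Take $L=\lceil Cw/\eta\rceil$. On each window, restrict an admissible embedding with loss at most $\lambda^*+\varepsilon/2$. By the Johnson–Lindenstrauss lemma [18], any $n\ge2$ vectors in a unit ball can be mapped linearly into the unit ball in dimension $O(\eta^{-2}\log n)$, changing inner products by at most $\eta$. Use this with $n=(2L+1)^d$. Admissibility is preserved, so Theorem 2(a) applies with $\varepsilon/2$. ∎

This number of channels does not depend on the alphabet, the image class or the period.

## 5. Discussion and Conclusion

For Gram-convex losses, the capacity of shift equivariant embedding networks is determined window by window. Whatever can be fitted on each large window separately can be approached on all images at once, and the worst-case cost in channels is exactly a factor $d+1$. On closed tasks, the obstacle found in [3, 7] is therefore the only one.

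The results have limits. Lemma 1 uses lookup tables, so hidden layers may be exponentially wide, and we make no claim that training finds the glued network. The radius in Theorem 2, unlike that in Theorem 1, comes from compactness and depends on the task. We have not optimized the constants or the power of $L$.

The finite alphabet matters if networks are required to be continuous. Let $d=P=1$, and consider the images $\dots,a,-a,a,-a,\dots$ with $a$ on the sphere $S^n$. One channel separates neighbouring pixels in any single such image. For a continuous network, however, $a\mapsto\Phi(0)-\Phi(1)$ is odd. With at most $n$ channels it has a zero, by the Borsuk–Ulam theorem. So no channel bound in terms of $d$ and $k$ alone holds in that setting.

# Supplementary Material

## 1. Proof of Lemma 2

Along a short period, a rule cannot cut the image into bounded regions. We therefore induct on the number of independent short periods, and treat more periodic images at larger scales.

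We use the following result of Linial [16]. Suppose a graph of maximum degree at most $b$ is properly coloured with $n$ colours. It can be properly recoloured with $O(b^2)$ colours in $O(\log^*n)$ rounds, where in each round a vertex uses only its own colour and those of its neighbours. Going greedily through the new colours gives a maximal independent set in $O(b^2)$ further rounds.

We also use a rounding fact:

$(*)$ If a lattice $\Lambda$ is generated by at most $d$ independent vectors of norm at most $a$, every point in its real span is within $da$ of $\Lambda$.

**Scales.** Let $s_r=\Gamma^rs$ for $r=0,\dots,d$, with $\Gamma$ chosen below. At stage $r$, put $\Delta_0=0$ and, for $j=1,\dots,6^d$,
$$t_j=\Delta_{j-1}+2s_r,\qquad \Delta_j=2d^2t_j+2(\Delta_{j-1}+s_r).$$
Write $t$ and $\Delta$ for the last values. Both are multiples of $s_r$ by factors that depend only on $d$. We can thus fix an integer $\Gamma=\Gamma(d)$ with
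$$s_{r+1}\ge3t,\qquad s_{r+1}\ge2\Delta+3s_r.\tag{3}$$
Put $D_d=ds_d$ and $D_r=D_{r+1}+\Delta+s_r$, using the $\Delta$ of stage $r$. Fix an order on $Q$.

Let $Z_r$ be the set of images $J$ that, for some $r'\in\{r,\dots,d\}$, have $r'$ linearly independent periods of norm at most $s_{r'}$. Then $Z_0$ contains all images. Call a rule *$r$-correct at $y$* if

- $\sigma(y)$ occurs in $J$ within $D_r$ of $y$, and
- every pixel $y'$ of colour $\gamma(y)$ within $s_r$ of $y$ has $\sigma(y')=\sigma(y)$.

By downward induction on $r$, we construct a rule of radius $R_r\le C(s\log^*N+s^{2d+1})$ that is $r$-correct at all pixels of all $J\in Z_r$. The case $r=0$ is the lemma. On patterns that do not occur in $Z_r$, the rule may be defined arbitrarily.

**Base case.** If $J\in Z_d$, then by $(*)$ every symbol of $J$ occurs within $ds_d$ of every pixel. Output colour 0 and the smallest symbol within that distance.

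**Inductive step.** Let $r<d$, and run the rule of stage $r+1$. Call a pixel *settled* if this rule is $(r+1)$-correct there. Whether $y$ is settled depends only on $J$ restricted to $y+B_{R'}$, where $R'=R_{r+1}+s_{r+1}+D_{r+1}$. Settled pixels keep their outputs.

If $J\in Z_{r+1}$, all pixels are settled and we are done. So let $J\in Z_r\setminus Z_{r+1}$. Choose $r$ independent periods of norm at most $s_r$. Let $\Lambda$ be the lattice they generate, $V$ its real span, and $U$ the set of unsettled pixels. Everything that a rule computes from $J$ is $\Lambda$-periodic.

**Step 1: Unsettled pixels see that there is no further short period.** Let $R''=R'+ds_r$. The *name* of a pixel is the pattern of $J$ within radius $R''$ of it. We claim:

> If $y\in U$, $v\in B_{s_{r+1}}$ and $v\notin V$, then $y$ and $y+v$ have different names.

Suppose instead that $J(x+v)=J(x)$ for all $x\in y+B_{R''}$. Take $x,x'\in y+B_{R'}$ that are congruent modulo $\Lambda+\mathbf Zv$. Exchanging them if necessary, write $x'-x=g+mv$ with $g\in\Lambda$ and $m\ge0$. If $m=0$, then $J(x)=J(x')$.

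If $m>0$, use $(*)$ to choose $g_j\in\Lambda$ within $ds_r$ of $(j/m)g$, with $g_0=0$ and $g_m=g$. The points $x_j=x+jv+g_j$ are within $ds_r$ of the segment from $x$ to $x'$, so they lie in $y+B_{R''}$. Hence $J(x_{j+1})=J(x_j+v)=J(x_j)$, and again $J(x)=J(x')$.

The restriction of $J$ to $y+B_{R'}$ therefore extends to a $(\Lambda+\mathbf Zv)$-periodic image. That image lies in $Z_{r+1}$, so $y$ is settled. This contradiction proves the claim.

It follows that the rule can determine $V$ at any $y\in U$. It is the span of those $v\in B_{s_{r+1}}$ for which $y$ and $y+v$ have equal names. The lattice $\Lambda$ is needed only in the analysis.

**Step 2: Markers.** Join $y,y'\in U$ by an edge if $|y-y'|\le3t$ and $y-y'\notin V$. This graph has degree at most $(6t+1)^d$. By Step 1 and (3), the names colour it properly.

Start with $U_1=U$. Let $M_j$ be the maximal independent set that Linial's procedure computes in the subgraph induced on $U_j$. Let $Y_j$ be the set of pixels of $U_j$ within $t$ of $M_j$, and put $U_{j+1}=U_j\setminus Y_j$.

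By maximality, a pixel $y\in U_j$ has a member of each of $M_1,\dots,M_j$ within $3t$. These members are pairwise more than $t$ apart. Since $y+B_{3t}$ is covered by $6^d$ cubes of diameter $t$, we get $j\le6^d$. Thus $Y_1,\dots,Y_{6^d}$ partition $U$.

**Step 3: Colours.** For $y\in Y_j$, take $m\in M_j$ within $t$ of $y$. Let $z(y)$ be the orthogonal projection of $y-m$ onto $V^\perp$. Two members of $M_j$ within $3t$ of each other differ by a vector in $V$. Hence $z(y)$ does not depend on the choice of $m$. For the same reason, if $y,y'\in Y_j$ and $|y-y'|\le t$, then $z(y')-z(y)$ is the projection of $y'-y$.

Express $z(y)$ in units of $\sqrt d\,t_j$, in an orthonormal basis of $V^\perp$ fixed in advance for each $V$. Let $\gamma(y)$ be the least $i\in\{0,\dots,d\}$ such that no coordinate has integer part congruent to $i$ modulo $d+1$. It exists because there are at most $d$ coordinates.

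Define the *$\Lambda$-distance* of $y$ and $y'$ as $\operatorname{dist}(y-y',\Lambda)$. A *$\tau$-chain* is a sequence of pixels of $U$, all of one colour, whose consecutive members have $\Lambda$-distance at most $\tau$. After translating its members by elements of $\Lambda$, its steps have ordinary length at most $\tau$.

Along a $t_j$-chain of colour $i$ in $Y_j$, each coordinate of $z$ changes by at most 1 per step. It cannot cross a half-open unit interval whose integer part is congruent to $i$, so it stays in an interval of length $d$. The displacement between two members thus has a projection of Euclidean length at most $d^2t_j$. By $(*)$, the chain has $\Lambda$-diameter at most $d^2t_j+ds_r\le2d^2t_j$.

We now show by induction on $j$ that every $s_r$-chain in $Y_1\cup\dots\cup Y_j$ has $\Lambda$-diameter at most $\Delta_j$. This is clear if the chain misses $Y_j$. Otherwise, its stretches outside $Y_j$ have diameter at most $\Delta_{j-1}$. Its members in $Y_j$ therefore form a $t_j$-chain, and all other members are within $\Delta_{j-1}+s_r$ of these. This gives the bound $\Delta_j$. In particular, every $s_r$-chain has $\Lambda$-diameter at most $\Delta$.

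**Step 4: Symbols.** The *cluster* of $y\in U$ is the set of pixels reachable from $y$ by $s_r$-chains. It consists of at most $(2\Delta+1)^d$ classes modulo $\Lambda$. Each class can be reached in at most that many steps of ordinary length at most $s_r$. By following all such chains, the rule inspects a representative of every class within radius $Cs^{d+1}$.

Call a cluster *attached* if one of its members is within $s_r$ of a settled pixel of the same colour.

- If the cluster of $y$ is attached, periodicity gives a settled pixel of that colour within $\Delta+s_r$ of $y$. Let $y^*$ be the lexicographically first one, and set $\sigma(y)=\sigma(y^*)$.
- Otherwise, let $\sigma(y)$ be the smallest symbol of $J$ on the cluster.

For settled $y$, put $y^*=y$.

**Correctness.** If $y^*$ is defined, $\sigma(y)$ occurs within $D_{r+1}+\Delta+s_r=D_r$ of $y$. Otherwise it occurs within $\Delta$, by periodicity.

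Now let $y$ and $y'$ have the same colour, with $|y-y'|\le s_r$. If one of them lies in an unattached cluster, the other is unsettled and lies in the same cluster, so their symbols agree. Otherwise $y^*$ and $y'^*$ are settled pixels of the same colour. By (3), their distance is at most $2\Delta+3s_r\le s_{r+1}$. Their symbols agree because $y^*$ is settled.

**Radius.** There are at most $N'=N^{(2R''+1)^d}$ names. By the inductive bound on $R_{r+1}$, we have $\log^*N'\le C(\log^*N+s)$. Step 2 takes $C(\log^*N'+s^{2d})$ rounds, each of radius at most $3t$. The other steps add at most $Cs^{d+1}$. Hence
$$R_r\le R_{r+1}+C(s\log^*N+s^{2d+1}).$$
There are only $d$ inductive steps, and $D_0\le Cs$. This proves the lemma. ∎

## 2. Proof of Proposition 1

**Part (a): The task.** Choose a prime $p>d$ that does not divide $fk$. Put
$$w=2pk,\qquad\theta=\frac1{4p^d},\qquad\kappa=\frac{\theta}{2(d+1)k}.$$
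Given $L$, take a multiple $M>2L$ of $k$ that is coprime to $p$. The images are the shifts of $I(x)=x\bmod M$. The *label* $b(x)$ is the first coordinate of the pixel value, reduced modulo $k$.

The loss on a tile is the largest absolute violation of the following linear equations:

1. $G(x,y)=0$ if $x\not\equiv y\pmod p$ or $b(x)\ne b(y)$.
2. $G(x,x)=G(y,y)$ if $x\equiv y\pmod p$.
3. The entries $G(x,x)$ sum to 1 over each cube of side $p$ in the tile.

This loss is convex, with $\omega(\eta)=p^d\eta$ for every $L$.

The coordinate-aware network that outputs the basis vector $e_{b(x)}\in\mathbf R^k$ on $p\mathbf Z^d$, and 0 elsewhere, has loss 0. Pixel values within a window are distinct. A window network of radius 0 can therefore reproduce this solution, with coordinates measured from the window's centre.

**Part (a): The lower bound.** Suppose that $\Phi$ has period $f^l$, fewer than $(d+1)k$ channels, and loss less than $\kappa$ on all tiles of $I$. Its output is $n\mathbf Z^d$-periodic, where $n=Mf^l$ is coprime to $p$.

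Let $H=(\mathbf Z/p)^d$. For $x\in\mathbf Z^d$ and $j\in H$, put $\mu_x(j)=\|\Phi(y)\|^2$, where $y$ is the pixel of $x+\{0,\dots,p-1\}^d$ with residue $j$. Equation 3, equation 2 and periodicity give, respectively,

- $\max_j\mu_x(j)>3\theta$;
- $|\mu_x(j)-\mu_{x'}(j)|\le\kappa$ if $|x-x'|\le1$;
- $\mu_{x+nv}(j+nv)=\mu_x(j)$ for all $v\in\mathbf Z^d$.

For each $x$, at most $d$ residues $j$ satisfy $\mu_x(j)\ge\theta$. Indeed, suppose that $d+1$ of them do. By the Chinese remainder theorem, the tile with corner $x$ contains a pixel for each of these residues and each of the $k$ labels. The Gram matrix of these $(d+1)k$ pixels has diagonal entries at least $\theta-\kappa$, and off-diagonal entries at most $\kappa$ in absolute value. It is strictly diagonally dominant and hence has full rank. This contradicts the number of channels.

Normalize $(\mu_x-2\theta)_+$ to a probability vector $\nu(x)$ on $H$. Extend $\nu$ multilinearly over the unit cubes of $\mathbf R^d$. On a unit cube with corner $x$, the support of $\nu$ lies in $\{j:\mu_x(j)\ge\theta\}$. So $\nu$ maps continuously into the $(d-1)$-skeleton $\Sigma$ of the simplex of probability vectors on $H$. Moreover, $\nu(x+nv)$ is the translate of $\nu(x)$ by $nv\bmod p$.

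The group $H$ acts freely on $\Sigma$ and on its faces. This is because a nonempty set invariant under a nonzero translation has at least $p>d$ elements. Thus $\Sigma\to\Sigma/H$ is an $H$-covering of a complex of dimension $d-1$. The $d$ coordinates of its monodromy define classes
$$\xi_1,\dots,\xi_d\in H^1(\Sigma/H;\mathbf F_p).$$
Their cup product vanishes for dimension reasons.

On the other hand, $\nu$ descends to a map $\mathbf R^d/n\mathbf Z^d\to\Sigma/H$. The pulled-back covering has monodromy $ne_i\bmod p$ along the $i$-th coordinate loop. Hence $\xi_i$ pulls back to $n$ times the $i$-th standard generator of the first cohomology of the torus. The product of these classes is $n^d$ times a generator of the top cohomology. It is nonzero because $p\nmid n$, a contradiction.

**Part (b).** Let $A=\{1,\dots,n\}$ with $n\ge2L+1$. Take all images in which any $2L+1$ consecutive values are distinct, with loss $1+G(x,x+1)$ on the tile $\{x,x+1\}$. A window network of radius 0 can output alternating signs $\pm1$, which has loss 0.

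If a network of radius $R$ has loss at most $1/2$, adjacent outputs have distance at least 1. Partition the unit ball of $\mathbf R^K$ into finitely many cells of diameter less than 1. Recording the cell of the output colours the $(2R+1)$-tuples of distinct values, with a number of colours that depends only on $K$.

Any $2R+2$ distinct values occur consecutively in some image of the task, namely in a repeated permutation of $A$. So the first and the last $2R+1$ of them always receive different colours. Linial's lower bound [16] states that such a colouring with a bounded number of colours requires $R=\Omega(\log^*n)$. Since $N=n^{2L+1}$ and $L$ is fixed, this is $\Omega(\log^*N)$. ∎
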